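# Kernel Classifiers That No Cascade Can Replace: An Algebraic Dichotomy for Arbitrary Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cascades of linear classifiers serve as fast substitutes for kernel machines. This paper determines when a bounded number of linear stages, acting on a bounded number of arbitrary features, can reproduce the decision functions of a kernel. The setting is a radial or dot-product kernel whose profile is piecewise analytic with finitely many pieces, or o-minimal, and the class of machines with $n\ge3$ free centers and a bias in dimension $d\ge2$. If the profile is semialgebraic, a fixed Boolean combination of linear stages on polynomial features is exact. In every other case, including the Gaussian, Laplacian, and sigmoid kernels, the worst-case performance is that of chance: for every finite-dimensional feature map, every number of stages, and every $\epsilon>0$, a three-center machine labels a balanced sample on which every combination of that many stages has true and false positive rates within $\epsilon$ of each other. The sample depends on the feature map, and no margin is guaranteed. The features may be discontinuous and tailored to a finite domain. Consequently, the sign matrices of three-center Gaussian machines in the plane are not semialgebraic of bounded complexity under any encoding. The proof rests on a rigidity theorem that recovers polynomial identities from signs alone.**

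***Index Terms*—Cascade classifier, dimension complexity, kernel machine, o-minimality, semialgebraic relation, sign-rank.**

## I. Introduction

A cascade of linear classifiers produces a nonlinear boundary at the price of a few inner products. Ludwig *et al.* [1] trained such cascades jointly with their image descriptors. On pedestrian data, they matched a support vector machine (SVM) with a Gaussian kernel while running about 200 times faster. Their design spends two resources, stages and features. This raises the question of whether bounded amounts of both can always replace the kernel.

A single machine is trivially linear in features built from its own support vectors. The question is whether one feature map, or a finite menu of them, can serve all machines with a given number of centers. Nothing is assumed about the features, and the stages may be combined by any rule. Thus it is not enough to observe that a Gaussian decision boundary is transcendental: on a finite domain, the features need not respect the geometry of the input space at all.

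The contributions are the following:

1) a rigidity theorem for planar classifiers that perturb a line by a member of a family of continuous functions: unless the class defeats every bounded system of stages, the values of those functions along the line satisfy polynomial identities (Theorem 1 of Section V);
2) a criterion for analytic families of this form, with a local converse (Theorem 2 of Section V);
3) a dichotomy for radial and dot-product kernels with finitely piecewise analytic or o-minimal profiles: with at least three centers, a bias, and two input dimensions, semialgebraic profiles admit exact replacement by a Boolean combination of stages, and all others force chance-level performance in the worst case (Theorem 3 of Section VI);
4) the consequence that the Gaussian kernel yields sign matrices of unbounded semialgebraic complexity, already in the plane (Corollary 1 of Section VI).

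The negative results concern worst-case samples, which depend on the features and may have very small margin. They are therefore compatible with the experiments of [1].

Section II reviews earlier work, and Section III fixes the model. Section IV extracts regular sequences from an arbitrary feature map, and Section V derives the polynomial identities. Section VI treats kernels, and Section VII concludes. Standard facts are collected in the Appendix.

## II. State of the Art

Cascades became a standard detection tool through the work of Viola and Jones [2]. The analysis in [1] bounds their capacity in terms of the numbers of stages and features. The complementary question, of what such systems can represent, has been studied mostly for one stage. There, the least feature dimension is called dimension complexity or sign-rank. The work [3] showed by counting that most classes of small VC dimension need many features, and Forster [4] gave strong explicit lower bounds. Approximate versions were studied in [5]. For two-stage linear cascades in dimension $d$, a quasi-polynomial lower bound was proved in [6], and an exponential one was recently obtained by Bun and Juvekar [7]. These last two bounds grow with the input dimension, and they disappear once a second stage is allowed.

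Allowing any bounded number of stages and any combination rule leads to semialgebraic relations. The usual ways to show that a family is not semialgebraic are to count sign patterns [8], or to violate a Ramsey-type property such as the existence of large monochromatic rectangles [9]. The limitations of the known methods, even for one stage, are discussed in [10]. Counting can produce specially constructed examples, but does not by itself address a prescribed kernel. The rectangle method fails for Gaussian machines: the real exponential field is o-minimal [11], and o-minimal relations have large monochromatic rectangles too [12], [13]. In model theory, embeddings of relations through arbitrary maps are studied as trace definability [14]. To the best of our knowledge, even the Gaussian case of Theorem 3 is new.

The proof borrows several ideas. Lemma 1 combines an energy-increment argument with a commutator argument in the spirit of Mautner [15]. Lemma 2 is reduction of order for difference equations, carried out in an ordered field. The treatment of ties uses the basic observation of tropical linear algebra that the two largest terms of a vanishing sum are comparable. The use of derivations in Lemma 3 follows the style of Ax [16].

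## III. Replacing a Classifier by Linear Stages

### A. Stages and Features

A classifier is a real function $h$, which accepts $x$ when $h(x)>0$. A *feature map* on a set $X$ is any map $\Phi:X\to\mathbb R^D$. A *stage* is a function $\operatorname{sgn}(w\cdot\Phi(x))$, with values in $\{-1,0,1\}$. An *$m$-stage system* accepts or rejects according to an arbitrary function of $m$ stages.

This includes cascades, decision trees, and voting ensembles. Biases, stage-specific descriptors, and finite menus of descriptors are covered by concatenating all the features with a constant.

*Definition 1:* A class $\mathcal H$ is *replaceable* if, for some $m$, $D$, and one feature map on its whole input space, every member of $\mathcal H$ makes the same decisions as an $m$-stage system.

### B. Resistant Classes

A *paired sample* of size $L$ consists of $2L$ distinct points $x_j^+,x_j^-$ such that a single $h\in\mathcal H$ satisfies $h(x_j^+)>0>h(x_j^-)$ for all $j$. A stage *splits* a pair if its outputs on the two points differ.

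*Definition 2:* The class $\mathcal H$ is *$(D,L)$-hard* if there is a finite set $X$ with the following property. For every $\Phi:X\to\mathbb R^D$, the set $X$ contains a paired sample of size $L$ in which no stage splits more than $7^D$ pairs. The class is *resistant* if it is $(D,L)$-hard for all positive integers $D$ and $L$.

A system gives the same answer on both points of a pair that none of its stages splits. Hence, on the sample of Definition 2, the true positive rate (TP) and false positive rate (FP) of every $m$-stage system satisfy

$$|TP-FP|\le \frac{m\,7^D}{L}.\tag{1}$$

Since $L$ is arbitrary, a resistant class is not replaceable. Note that (1) holds for all weights and combination rules, including those trained on that very sample.

## IV. Extracting Regular Sequences From Arbitrary Features

Let $O\subseteq\mathbb R^2$ be open, and let $U$ be a set of $L$ real numbers, called *sites*, with $U\times\{0\}\subset O$. Let $\mathcal F$ be a family of functions $O\to\mathbb R$, each continuous at the points of $U\times\{0\}$. Write $\mathcal H(\mathcal F)$ for the class

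$$h(x)=x_2-t_0-t_1x_1-t_2f(x),\qquad t_0,t_1,t_2\in\mathbb R,\quad f\in\mathcal F.\tag{2}$$

A vector $c\in\mathbb Z^U$ is *admissible* if, for some $f\in\mathcal F$ and integers $N,\tau,\nu$,

$$c_u=\lfloor\tau+\nu u+Nf(u,0)\rfloor-1\qquad(u\in U).\tag{3}$$

Standard parts, denoted by $\operatorname{st}$, and saturation are recalled in the Appendix. Field embeddings act on vectors coordinatewise.

### A. Shift-Invariant Sequences

*Lemma 1:* Suppose that $\mathcal H(\mathcal F)$ is not $(D,L)$-hard. Then there are an $\aleph_1$-saturated real closed field $\mathbb K\supseteq\mathbb R$, order-preserving field embeddings $\sigma_u:\mathbb K\to\mathbb K$, and sequences

$$p_u(s)=\sigma_u^s\,p_u(0)\in\mathbb K^D\qquad(u\in U,\ s=0,1,\ldots)$$

with the following property. For every admissible $c$ with nonnegative entries, some $w\in\mathbb K^D$ satisfies

$$\operatorname{sgn}(w\cdot p_u(c_u))\ne\operatorname{sgn}(w\cdot p_u(c_u+3))\tag{4}$$

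at more than $7^D$ sites.

*Proof:* Consider a real closed field $\mathbb K\supseteq\mathbb R$ together with nonempty sets $S_{u,s}\subseteq\mathbb K^D$, for $u\in U$ and $s\in\mathbb Z$. A *pattern* consists of a site $u$, integers $s_1,\ldots,s_q$, and a parameter-free first-order formula $\psi$ of ordered fields. It *occurs* if $\psi(p_1,\ldots,p_q)$ holds for some $p_j\in S_{u,s_j}$. We seek a structure satisfying two families of first-order axioms.

- (A) For every admissible $c$ and all choices of $p_u^-\in S_{u,c_u}$ and $p_u^+\in S_{u,c_u+3}$, some $w$ gives $w\cdot p_u^-$ and $w\cdot p_u^+$ different signs at more than $7^D$ sites.
- (B) A pattern that occurs still occurs when all its integers $s_j$ are increased by one.

By compactness, it suffices to satisfy (A), together with (B) for a given finite set $\Pi$ of patterns. Steps 1–3 do this.

*Step 1: Magnification.* For each finite nonempty $E\subset\mathbb R^3$, choose $\varepsilon=\varepsilon_E\in(0,1/|E|)$ so small that the points

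$$x_u(a,b,b')=(u+\varepsilon a,\ \varepsilon b'+\varepsilon^2b),\qquad u\in U,\ (a,b,b')\in E,\tag{5}$$

lie in $O$. Since the class is not hard, these points carry a feature map $\Phi_E$ under which every paired sample of size $L$ has a stage splitting more than $7^D$ pairs.

Take an ultrafilter containing $\{E:E\supseteq E_0\}$ for every finite $E_0$, and let $\mathbb K_0$ be the corresponding ultrapower of $\mathbb R$. The families $(\Phi_E(x_u(y)))_E$ define maps $\Phi_u:\mathbb R^3\to\mathbb K_0^D$.

*Step 2: Invariance.* On the set of all $g=(a,b,b',v)\in\mathbb R^4$, consider the maps

$$\begin{aligned}
X_r\,g&=(a+r,\ b+rv,\ b',\ v),\\
Y_\theta\,g&=(a,\ b,\ b',\ v+\theta),\\
J_u\,g&=(a,\ b,\ b'+uv,\ v).
\end{aligned}$$

They are affine with unitriangular linear parts, so they generate a solvable group. By Lemma 4, they preserve a finitely additive probability measure $\mu$ defined on all subsets of $\mathbb R^4$.

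Choose an integer $n_1>8L|\Pi|$. Put $\delta=|\Pi|/n_1$, $M=4n_1$, and $r_n=(M+1)^n$. For $0\le n\le n_1$, define

$$C_n(g,s)=\{(a+\alpha,\ b+\alpha v+s+\beta,\ b'):\ |\alpha|\le r_n,\ |\beta|\le n/M\}.$$

Let $A_n(g)$ be the set of patterns of $\Pi$ that occur when $S_{u,s}=\Phi_u(C_n(g,s))$. These sets increase with $n$, so some $n<n_1$ satisfies

$$\int|A_{n+1}|\,d\mu-\int|A_n|\,d\mu\le\delta.\tag{6}$$

Put $R=Mr_n$, and let $T$ be the identity, $X_{\pm R}$, or $Y_{\pm1/R}$. Since $r_n+R=r_{n+1}$ and $r_n/R=1/M$, we have $C_n(Tg,s)\subseteq C_{n+1}(g,s)$. Thus $A_n(Tg)\subseteq A_{n+1}(g)$. By (6) and the invariance of $\mu$, equality holds outside a set of measure at most $\delta$. It follows that

$$\mu\{g:A_n(Tg)\ne A_n(g)\}\le2\delta.$$

Applying $Y_{1/R}$, $X_R$, $Y_{-1/R}$, and $X_{-R}$, in this order, sends $g$ to $Zg=(a,b+1,b',v)$. Therefore $A_n(Zg)=A_n(g)$ outside a set of measure at most $8\delta$. As $8L\delta<1$, there is a $g$ such that $A_n(ZJ_ug)=A_n(J_ug)$ for all $u\in U$. Set

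$$S_{u,s}=\Phi_u(C_n(J_ug,s)).$$

The identity $C_n(Zg',s)=C_n(g',s+1)$, valid for every $g'$, gives (B) for $\Pi$.

*Step 3: Axiom (A).* For this $g$, and for $f,N,\tau,\nu$ as in (3), the function

$$h(x)=x_2-\varepsilon(b'+vx_1)-\varepsilon^2\big(b-av+\tau+\nu x_1+Nf(x)\big)$$

belongs to $\mathcal H(\mathcal F)$. For a fixed $y\in C_n(J_ug,s)$, substitution of (5) gives

$$\varepsilon^{-2}h(x_u(y))\longrightarrow s+\beta-\tau-\nu u-Nf(u,0)\qquad(\varepsilon\to0),$$

where $|\beta|\le1/4$. The limit is negative for $s=c_u$ and positive for $s=c_u+3$. Thus any choice of points as in (A) comes from a paired sample for almost all $E$. The choice of $\Phi_E$ and Łoś's theorem give (A).

*Step 4: The embeddings.* By compactness and Lemma 5, (A) and (B) have an $\aleph_1$-saturated model $\mathcal M$, with field $\mathbb K$, that has the universality property of that lemma.

Fix $u$. Add to the complete theory of $\mathcal M$ a new constant $\hat k$ for each $k\in\mathbb K$, the ordered-field diagram of $\mathbb K$ written in these constants, and the sentences $\hat p\in S_{u,s+1}$ for all $s$ and all $p\in S_{u,s}$. Any finite set of the new sentences asks for the shift of a pattern that occurs, so it can be satisfied in $\mathcal M$ by (B).

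The enlarged theory therefore has a model of cardinality at most $|\mathcal M|$. Composing $k\mapsto\hat k$ with an elementary embedding of that model into $\mathcal M$ gives an ordered-field embedding $\sigma_u$ such that $\sigma_u(S_{u,s})\subseteq S_{u,s+1}$. Choose any $p_u(0)\in S_{u,0}$. Then $p_u(s)\in S_{u,s}$, and (A) gives (4). ■

### B. A Normal Form

Let $\sigma$ be one of these embeddings. It fixes the rationals and preserves order, so it preserves standard parts. A *scale* is a sequence of positive elements of $\mathbb K$, defined for all large integers $s$, with $\gamma(s+1)=\sigma\gamma(s)$. Its *rate*

$$\operatorname{st}\big(\gamma(s+1)/\gamma(s)\big)\in[0,\infty]$$

does not depend on $s$. Products and quotients of scales are scales. The symbol $\mathfrak o$ denotes an infinitesimal, which may change at each occurrence.

*Lemma 2:* For every $p\in\mathbb K^D$ there is an expansion with at most $D$ terms,

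$$\sigma^sp=\sum_i b_i\,\gamma_i(s)\,(q_i(s)+\mathfrak o)\qquad(s\ge s_0),\tag{7}$$

where $b_i\in\mathbb K^D$, the $\gamma_i$ are scales, and the $q_i$ are real polynomials of degree less than $D$. Moreover, the quotient of two distinct scales has rate different from one, and the polynomials attached to the same scale are linearly independent.

*Proof:* Use induction on $D$. The zero vector has the empty expansion. Otherwise, divide by the scale $\sigma^s|p_j|$ of a nonzero coordinate, so that this coordinate becomes constant. The induction hypothesis applies to the other $D-1$ coordinates of $\sigma p-p$.

For each resulting sequence $e(s)=\gamma(s)(q(s)+\mathfrak o)$, we construct $E$ with $E(s+1)-E(s)=e(s)$. Let $\lambda$ be the rate of $\gamma$.

If $0<\lambda<\infty$, let $Q$ be the polynomial solving $\lambda Q(s+1)-Q(s)=q(s)$, with $Q(0)=0$ when $\lambda=1$. Starting from $E(s_0)=\gamma(s_0)Q(s_0)$, induction on $s$ gives $E(s)=\gamma(s)(Q(s)+\mathfrak o)$. When $\lambda=1$, we have $\gamma(s)=\gamma(s_0)(1+\mathfrak o)$. In that case, absorb $\gamma(s_0)$ into the coefficient and use the constant scale $1$.

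If $\lambda=\infty$, take

$$E(s)=\sum_{t=s_0}^{s-1}e(t)=\gamma(s-1)(q(s-1)+\mathfrak o)\qquad(s>s_0).$$

If $\lambda=0$, saturation provides $k\in\mathbb K$ such that

$$\Big|k-\sum_{t=s_0}^{s-1}e(t)\Big|\le(|q(s)|+1)\gamma(s)\qquad\text{for all }s\ge s_0,$$

because a long partial sum satisfies any finitely many of these conditions. Take $E(s)=\sum_{t=s_0}^{s-1}e(t)-k$. Then $E(s)=E(s+1)-e(s)=\gamma(s)(-q(s)+\mathfrak o)$.

Every coordinate of $\sigma^sp$ is a $\mathbb K$-linear combination of these sequences $E$ and the constant $1$. In each case the map on polynomials is linear and injective, and it raises the degree by at most one. The constant polynomial is independent of those with $Q(0)=0$.

Finally, every scale keeps its rate. Distinct scales with the same rate must have rate $0$ or $\infty$. They undergo the same operation, so their quotient also keeps its rate. Multiplying back by the initial scale changes no quotient. ■

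## V. Algebraic Analysis of Linear Stages

*Theorem 1:* Let $O$, $U$, and $\mathcal F$ be as in Section IV. If $\mathcal H(\mathcal F)$ is not $(D,L)$-hard, then there is a nonzero real polynomial $P$ in $L$ variables such that

$$P\big((f(u,0))_{u\in U}\big)=0\qquad\text{for all }f\in\mathcal F.\tag{8}$$

Its degree is bounded by a function of $D$ and $L$ alone.

*Proof:* Take the sequences of Lemma 1, and expand each as in (7), with data $b_{u,i},\gamma_{u,i},q_{u,i}$. A sign change of $w\cdot p_u(s)$ can come from competition between two scales or from a root of a polynomial. We limit the first possibility and show that the second imposes an algebraic constraint.

Fix $f\in\mathcal F$. Choose an integer $C$ so large that, for all large $N$ and all $N^2$ integer pairs with

$$CN\le\tau<(C+1)N,\qquad0\le\nu<N,$$

the vector (3) satisfies $N\le c_u\le3CN$. For each pair, fix a vector $w$ given by Lemma 1. Put $\Lambda=2^{\sqrt N}$. Implied constants below are real and independent of $N,\tau,\nu$.

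*Step 1: Few sites are tied.* Call $u$ *tied* if there are indices $i,i'$ such that $w\cdot b_{u,i}$ and $w\cdot b_{u,i'}$ are nonzero, the scale $\rho=\gamma_{u,i}/\gamma_{u,i'}$ has rate greater than one, and

$$\frac{\rho(c_u)}{\Lambda}\le\frac{|w\cdot b_{u,i'}|}{|w\cdot b_{u,i}|}\le\Lambda\,\rho(c_u+3).\tag{9}$$

We claim that, for large $N$, some pair $(\tau,\nu)$ has fewer than $4^D$ tied sites.

For every $D+1$ members of the indexed family $(b_{u,i})$, fix a nontrivial linear dependence. Let $\mathcal C$ be the finite set of absolute ratios of nonzero coefficients within these dependences. Call $b,b'$ *linked* if $|w\cdot b|/|w\cdot b'|$ is within a factor $D$ of a member of $\mathcal C$. Among any $D+1$ members not annihilated by $w$, two are linked. Indeed, in a vanishing sum of $D+1$ terms, the largest absolute value is at most $D$ times the second largest.

Suppose that $4^D$ sites are tied, and choose witnesses (9) for each. Some two of these sites have both their numerator vectors and their denominator vectors linked. Otherwise, color each pair of sites by a link that fails. The Ramsey bound $R(D+1,D+1)\le4^D$ would then give $D+1$ vectors with no link.

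For two such sites $u,u'$, with quotient scales $\rho,\rho'$, the intervals

$$\Big[\frac{\rho(c_u)}\Lambda,\ \Lambda\rho(c_u+3)\Big],\qquad
\Big[\frac{k\rho'(c_{u'})}{D^2\Lambda},\ kD^2\Lambda\rho'(c_{u'}+3)\Big]\tag{10}$$

intersect, where $k$ is a quotient of two members of $\mathcal C$. There are $O(1)$ choices of $(u,u',\rho,\rho',k)$. Fix one.

Both $\rho$ and $\rho'$ grow by at least a fixed real factor greater than one at each step. Hence an element of $\mathbb K$ belongs to $O(\log\Lambda)=O(\sqrt N)$ intervals of either family in (10). When two closed intervals intersect, one contains the left endpoint of the other. So only $O(N^{3/2})$ pairs $(c_u,c_{u'})$ are possible. Since $u\ne u'$, each arises from $O(1)$ pairs $(\tau,\nu)$. The total is less than $N^2$ for large $N$, which proves the claim.

Fix a pair $(\tau,\nu)$ given by the claim. At least $7^D-4^D+2\ge D+4$ sites satisfy (4) and are not tied. Let $V$ consist of $D+4$ of them.

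*Step 2: Each site of $V$ yields a root.* Fix $u\in V$ and omit it from the notation. Put $M_i(s)=|w\cdot b_i|\gamma_i(s)$, and let $j$ maximize $M_i(c)$. By (4), $M_j(c)>0$. Let $I$ be the set of indices with $\gamma_i=\gamma_j$.

Quotients of distinct scales are monotone, and there is no tie. Thus $M_i(s)\le M_j(s)/\Lambda$ for $i\notin I$ and $s\in\{c,c+3\}$. Define

$$\widetilde Q=\sum_{i\in I}\frac{w\cdot b_i}{|w\cdot b_j|}\,q_i,\qquad Q=\operatorname{st}\widetilde Q.$$

The weights in this sum have largest absolute value one. By linear independence, the coefficient norm of $Q$ is bounded below by a positive constant. From (7),

$$\operatorname{st}\frac{w\cdot p(s)}{M_j(s)}=Q(s)+O(N^D/\Lambda)\qquad(s=c,\ c+3).$$

By (4) and the intermediate value theorem, $|Q(\xi)|=O(N^D/\Lambda)$ for some real $\xi\in[c,c+3]$.

Any complex $r$ with $|\xi-r|\ge1$ satisfies $|\xi-r|\ge\max(1,|r|)/(1+|\xi|)$. If all roots of $Q$ were that far from $\xi$, factoring $Q$ would give $|Q(\xi)|=\Omega(N^{-D})$, which is false for large $N$. Hence $Q$ has a complex root $r_u$ with

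$$|r_u-c_u|\le4.\tag{11}$$

Moreover, $r_u$ is the standard part of a root of $\widetilde Q$ in the algebraically closed field $\mathbb K[\sqrt{-1}]$. To see this, factor $\widetilde Q(T)$ using $T-r$ for its finite roots and $1-T/r$ for its infinite roots, and take standard parts.

*Step 3: The identity.* Apply Lemma 6 over $\mathbb K[\sqrt{-1}]$ to the $D+4$ polynomials $\sum_{i\in I_u}(w\cdot b_{u,i})q_{u,i}(T)$, with $w$ now a variable. Divide the resulting polynomial by a coefficient of largest modulus, and take standard parts. This gives a nonzero complex polynomial of degree at most $e_0(D)$, which depends only on $V$ and the sets $I_u$. It vanishes at

$$\Big(\frac{r_u-\tau-\nu u}{N}\Big)_{u\in V}=\big(f(u,0)+O(1/N)\big)_{u\in V},$$

where the equality follows from (3) and (11).

Let $P$ be the product of these polynomials over all choices of $V$ and $(I_u)$. There are at most $2^LD^{D+4}$ factors, and $P$ depends neither on $f$ nor on $N$. Letting $N\to\infty$ proves (8). One of the real and imaginary parts of $P$ is a nonzero real polynomial with the same property. ■

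Now let $\varphi(u,y)$ be real analytic on $I\times B$, where $I$ is an open interval and $B\subseteq\mathbb R^q$ is an open ball. Call $\varphi$ *separably algebraic* if it is a root of a nonzero polynomial whose coefficients are finite sums of products $a(u)g(y)$ of analytic functions.

*Lemma 3:* Suppose that, for some $L$, the functions $\varphi(u,\cdot)$ at any $L$ distinct values of $u$ are algebraically dependent over $\mathbb R$. Then $\varphi$ is separably algebraic. Moreover, there are $u_0\ne u_1$ such that $\varphi(u_1,\cdot)$ is algebraic over the field generated over $\mathbb R$ by the functions $\partial_u^k\varphi(u_0,\cdot)$, $k\ge0$.

*Proof:* Choose a maximal algebraically independent subfamily $g=(g_1,\ldots,g_r)$ of the functions $\varphi(u,\cdot)$. For some $e$ and uncountably many $u$, the functions $g$ and $\varphi(u,\cdot)$ satisfy a relation of degree at most $e$.

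Let $M_1(u,y),\ldots,M_n(u,y)$ list the monomials of degree at most $e$ in $g(y)$ and $\varphi(u,y)$. Each determinant $\det[M_j(u,y_i)]_{i,j\le n}$ is analytic in $u$ and has uncountably many zeros, so it vanishes identically. Linear algebra over the fraction field of the analytic functions on $I$ gives analytic $a_j$, not all zero, with $\sum_ja_j(u)M_j(u,y)=0$. The monomials in $g$ are linearly independent, so this is a nontrivial polynomial equation for $\varphi$ of the required form.

Let $P(\varphi)=0$ be an equation of that form of least degree. Then $P'(\varphi)$ is not identically zero. Choose $u_0\ne u_1$ such that its restriction to $u=u_1$ is not identically zero.

Let $\mathbb M$ be the fraction field of the analytic functions on $B$. Let $\mathfrak d$ be a derivation of $\mathbb M$ that annihilates $\mathbb R$ and every $\partial_u^k\varphi(u_0,\cdot)$. Obtain $P^{\mathfrak d}$ from $P$ by applying $\mathfrak d$ to the factors that depend on $y$. Applying $\mathfrak d$ coefficientwise to $P(\varphi)=0$ in $\mathbb M[[u-u_0]]$ shows that the Taylor series of $P^{\mathfrak d}(\varphi)$ at $u_0$ vanishes. After clearing denominators in $y$, analyticity gives $P^{\mathfrak d}(\varphi)=0$ for all $u$.

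Applying $\mathfrak d$ to the equation at $u=u_1$ now gives

$$P'(\varphi)|_{u=u_1}\cdot\mathfrak d\varphi(u_1,\cdot)=0.$$

Thus every such derivation annihilates $\varphi(u_1,\cdot)$, and Lemma 7 completes the proof. ■

*Theorem 2:* For $\varphi$ analytic on $I\times B$, consider on $I\times\mathbb R$ the classifiers

$$x_2-t_0-t_1x_1-t_2\varphi(x_1,y),\qquad t\in\mathbb R^3,\quad y\in B.$$

If $\varphi$ is not separably algebraic, this class is resistant. If it is, the class becomes replaceable after $I$ and $B$ are shrunk to a suitable open interval and ball.

*Proof:* The first statement follows from Theorem 1 and Lemma 3. For the second, take an equation $P(\varphi)=0$ of least degree and a point where $P'(\varphi)\ne0$. Near that point, $\varphi$ is the unique root of $P$ in a fixed interval.

The decision is therefore a semialgebraic condition on $x$, $t$, and the finitely many values $a(x_1)$ and $g(y)$ that occur in $P$. By the Tarski–Seidenberg theorem, it is a Boolean function of finitely many polynomial signs. Each of these is a stage whose features are monomials in $x$ and the values $a(x_1)$. ■

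## VI. Case Study: Kernel Machines

### A. The Dichotomy

Let $K(x,z)=\kappa(\|x-z\|^2)$ or $K(x,z)=\kappa(x\cdot z)$, where the *profile* $\kappa$ is defined on $[0,\infty)$ or $\mathbb R$, respectively. Let $\mathcal S_{n,d}$ be the class of SVM-type decision functions

$$h(x)=b+\sum_{i=1}^n\alpha_iK(x,z_i),\qquad x\in\mathbb R^d,\tag{12}$$

with arbitrary real coefficients and arbitrary centers $z_i\in\mathbb R^d$. Call $\kappa$ *tame* if it is analytic outside a finite set, or definable in an o-minimal expansion of the real field.

*Theorem 3:* Let $\kappa$ be tame, $n\ge3$, and $d\ge2$. If $\kappa$ is semialgebraic, then $\mathcal S_{n,d}$ is replaceable with polynomial features. Otherwise, $\mathcal S_{n,d}$ is resistant.

*Proof:* If $\kappa$ is semialgebraic, the condition $h(x)>0$ is semialgebraic in $x$ and the parameters. The Tarski–Seidenberg theorem gives the first statement.

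For the second, it suffices to treat $n=3$ and $d=2$. Suppose that $\mathcal S_{3,2}$ is not $(D,L)$-hard for some $D,L$. We show that $\kappa$ is semialgebraic. This is clear if it is piecewise constant. Otherwise, choose $\rho\ne0$ near which $\kappa$ is $C^1$ and $\kappa'(\rho)\ne0$.

*Step 1: Reduction to (2).* In the radial case, put $z_\pm=\sqrt{\rho/2}\,(1,\pm1)$ and

$$\eta(u)=(u,0),\qquad\psi_1=K(\cdot,z_+),\qquad\psi_2=K(\cdot,z_+)-K(\cdot,z_-).$$

In the dot-product case, put

$$\eta(u)=(u,1),\qquad\psi_1=\kappa(x_1+\rho x_2),\qquad\psi_2=\kappa(\rho x_2)-\kappa(\rho).$$

In both cases the two gradients are independent at $\eta(0)$, and $\psi_2$ vanishes on the line $\eta$. Thus $(\psi_1,\psi_2)$ are local coordinates in which that line is the horizontal axis.

Every function $\psi_2-t_0-t_1\psi_1-t_2K(\cdot,z)$ belongs to $\mathcal S_{3,2}$ and has the form (2) in these coordinates. Theorem 1 therefore gives the following.

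$(*)$ For any $L$ distinct values of $u$ close to zero, a nonzero polynomial of degree bounded in terms of $D,L$ vanishes at $(K(\eta(u),z))_u$ for every $z$ such that $K(\cdot,z)$ is continuous at those $L$ points.

*Step 2: Reduction to analytic pieces.* Suppose that $\kappa$ is o-minimal. Put $k(r)=\kappa(r^2)$ for $r>0$ in the radial case, and $k=\kappa$ otherwise. Taking $z=(-r,0)$ or $z=(1,r)$, respectively, gives $K(\eta(u),z)=k(r+u)$. Apart from finitely many points, the domain of $k$ is a finite union of open intervals $J$ on which $k$ is $C^L$ [17].

Apply $(*)$ with $u=0,\theta,\ldots,(L-1)\theta$. Rewrite the relation in terms of the successive difference quotients of $k$, normalize its coefficients, and let $\theta\to0$ along a subsequence. Since the degree is bounded, the limit is a nonzero polynomial with

$$P(k,k',\ldots,k^{(L-1)})=0\quad\text{on }J.$$

Consider the partial derivative of $P$ with respect to the last variable that occurs in it. Where this derivative is nonzero, $k$ is locally constant or solves an analytic differential equation, so it is analytic. The rest of $J$ is a finite union of points and intervals on which a relation of smaller degree holds. By induction on the degree, $k$, and hence $\kappa$, is analytic outside a finite set.

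*Step 3: Each analytic piece is algebraic.* Let $\kappa$ be analytic on an open interval $J$. We have

$$K(\eta(u),z)=\kappa(\ell_u),\qquad\ell_u=y_1+uy_2+\beta u^2.$$

Here $y=(\|z\|^2,-2z_1)$ and $\beta=1$ in the radial case, while $y=(z_2,z_1)$ and $\beta=0$ in the dot-product case. In both cases, $y$ can range over a small ball around a point of $J\times\{0\}$, with $\ell_u\in J$ for small $u$. By $(*)$, Lemma 3 applies to $\varphi(u,y)=\kappa(\ell_u)$.

Use $\ell=\ell_{u_0}$ and $\ell'=\ell_{u_1}$ as affine coordinates on the ball. Each $\partial_u^j\varphi(u_0,\cdot)$ is a polynomial in $\ell'$ with coefficients analytic in $\ell$. Lemma 3 therefore gives

$$\sum_{i,j}c_{ij}(\ell)\,(\ell')^i\,\kappa(\ell')^j=0,$$

with analytic $c_{ij}$ not all zero. Fix a value of $\ell$ at which some coefficient is nonzero. Then $\kappa$ satisfies a nontrivial algebraic equation on a subinterval, and hence on $J$.

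A continuous function on an interval whose graph lies in an algebraic curve is semialgebraic. There are finitely many pieces, so $\kappa$ is semialgebraic. ■

### B. Common Kernels

Table I applies Theorem 3. In the dot-product case, (12) is also a network with one hidden layer and activation $\kappa$.

**TABLE I. Classification for $n\ge3$ and $d\ge2$**

| Kernel | Profile $\kappa(r)$ | Class |
|---|---|---|
| Polynomial | $(1+r)^p$, $p\in\mathbb N$ | replaceable |
| Inverse multiquadric | $(1+r)^{-1/2}$ | replaceable |
| Rectified linear | $\max(r,0)$ | replaceable |
| Gaussian | $e^{-r}$ | resistant |
| Laplacian | $e^{-\sqrt r}$ | resistant |
| Sigmoid | $\tanh r$ | resistant |
| Softplus | $\log(1+e^r)$ | resistant |

A binary matrix has *semialgebraic complexity* at most $t$ if its rows and columns can be encoded by points of $\mathbb R^t$ so that the entries are a Boolean function of the signs of $t$ polynomials of degree at most $t$ in the two codes.

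*Corollary 1:* For all $m$, $D$, and $\epsilon>0$, there is a finite $X\subset\mathbb R^2$ with the following property. For every $\Phi:X\to\mathbb R^D$, some three-center Gaussian machine labels a nonempty balanced sample in $X$ on which every $m$-stage system has $|TP-FP|\le\epsilon$. In particular, the finite decision matrices of these machines have unbounded semialgebraic complexity.

*Proof:* Use Theorem 3 and (1) with $L\ge m7^D/\epsilon$. If all the matrices had complexity at most $t$, the monomials of degree at most $t$ in the code of an input would give exact $t$-stage systems on every finite $X$, with $D$ depending only on $t$. Such systems have $TP-FP=1$, a contradiction. ■

## VII. Conclusion

For tame radial and dot-product kernels, with at least three centers and two input dimensions, whether linear stages can replace the kernel depends only on whether its profile is semialgebraic. When it is, polynomial features and a fixed Boolean rule are exact. When it is not, no bounded numbers of stages and features retain a worst-case advantage over chance.

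The argument uses compactness and gives no explicit bound on the size of the hard domain. Finding such a bound, and a version that accounts for the margin, would show at what precision this obstruction begins to affect practical cascades.

## Appendix

This appendix records the standard facts used above.

An element of an ordered field $\mathbb K\supseteq\mathbb R$ is *finite* if its absolute value is less than some integer. It is *infinitesimal* if its absolute value is less than every positive real number. A finite element differs by an infinitesimal from a unique real number, its *standard part*. Infinite elements have standard part $\pm\infty$. On finite elements of $\mathbb K[\sqrt{-1}]$, standard parts are taken componentwise. In an $\aleph_1$-*saturated* structure, every finitely satisfiable countable set of first-order conditions has a solution.

*Lemma 4:* [18] A solvable group acting on a nonempty set preserves a finitely additive probability measure defined on all its subsets.

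*Lemma 5:* [19, Sec. 5.1] A first-order theory with an infinite model has an $\aleph_1$-saturated model $\mathcal M$, larger than its language, into which every elementarily equivalent structure of cardinality at most $|\mathcal M|$ embeds elementarily.

One may take a special model whose cardinality is a large strong limit cardinal of uncountable cofinality.

*Lemma 6:* For every $D$ there is $e_0(D)$ with the following property. Let $F$ be algebraically closed of characteristic zero. For $1\le j\le D+4$, let $u_j\in F$, and let $Q_j(w,T)$ be a polynomial over $F$, linear in $w\in F^D$ and of degree less than $D$ in $T$. Then a nonzero polynomial of degree at most $e_0(D)$ vanishes at every point

$$(\theta r_j+t_0+t_1u_j)_{j\le D+4}$$

for which $\theta,t_0,t_1\in F$ and, for some common $w$, each $r_j$ is a root of the nonzero polynomial $Q_j(w,\cdot)$.

Indeed, each $w$ allows finitely many roots. These points therefore form a constructible set of dimension at most $D+3$, which lies in a hypersurface. The set is defined by a single formula with parameters, so compactness bounds the degree uniformly.

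*Lemma 7:* [20, Ch. VIII] Let $E\subseteq F$ be fields of characteristic zero. An element of $F$ annihilated by every derivation $F\to F$ that vanishes on $E$ is algebraic over $E$.

## References

[1] O. Ludwig, U. Nunes, B. Ribeiro, and C. Premebida, "Improving the generalization capacity of cascade classifiers," *IEEE Trans. Cybern.*, vol. 43, no. 6, 2013.

[2] P. Viola and M. Jones, "Rapid object detection using a boosted cascade of simple features," in *Proc. IEEE CVPR*, 2001.

[3] S. Ben-David, N. Eiron, and H. U. Simon, "Limitations of learning via embeddings in Euclidean half spaces," *J. Mach. Learn. Res.*, vol. 3, 2002.

[4] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[5] P. Kamath, O. Montasser, and N. Srebro, "Approximate is good enough: Probabilistic variants of dimensional and margin complexity," in *Proc. COLT*, 2020.

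[6] M. Bun, N. S. Mande, and J. Thaler, "Sign-rank can increase under intersection," arXiv:1903.00544, 2019.

[7] M. Bun and M. Juvekar, "UPP$^{\mathrm{cc}}$ is not closed under intersection," arXiv:2610.37634, 2026.

[8] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[9] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir, "Crossing patterns of semi-algebraic sets," *J. Combin. Theory Ser. A*, vol. 111, 2005.

[10] H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao, "Lower bound methods for sign-rank and their limitations," in *Proc. APPROX/RANDOM*, 2022.

[11] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[12] S. Basu, "Combinatorial complexity in o-minimal geometry," *Proc. London Math. Soc.*, vol. 100, 2010.

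[13] A. Chernikov and S. Starchenko, "Regularity lemma for distal structures," *J. Eur. Math. Soc.*, vol. 20, 2018.

[14] E. Walsberg, "Notes on trace equivalence," arXiv preprint, 2021.

[15] F. I. Mautner, "Geodesic flows on symmetric Riemann spaces," *Ann. Math.*, vol. 65, 1957.

[16] J. Ax, "On Schanuel's conjectures," *Ann. Math.*, vol. 93, 1971.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[18] S. Wagon, *The Banach–Tarski Paradox*. Cambridge Univ. Press, 1985.

[19] C. C. Chang and H. J. Keisler, *Model Theory*, 3rd ed. North-Holland, 1990.

[20] S. Lang, *Algebra*, rev. 3rd ed. Springer, 2002.
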